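# Perfectly Private Decentralized Exploration in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized exploration, $N$ asynchronous players exchange messages to find the best of $K$ arms, and wish to hide that arm from an adversary. Previous work limits what the messages of one player reveal, but the messages taken together give the answer away. We show that the players can collaborate while revealing nothing about which arm is best. Our algorithm, Shotgun Exploration, uses no shared secret and no computational assumption. An adversary who reads every message, and impersonates any number of players, finds the best arm with probability exactly $1/K$. For $N\ge K$, all players find it after
$$\tilde O\Big(H+\frac1{p^\dagger\sigma^2}\Big)$$
samples, where $H$ is the centralized complexity, $p^\dagger$ is the probability of the least frequent player, and $\sigma^2$ is the variance of the list of mean rewards. Players who stay silent need order $H/p^\dagger$ samples. We prove a matching lower bound on every instance with means in $[1/4,3/4]$. We also determine the minimax cost of partial privacy, show that the symmetry used by the algorithm is necessary under repeated use, and treat user-dependent best arms.

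## 1 Introduction

### 1.1 Motivations

Suppose that a news application tests $K$ topics on a community of users. The clicks stay on the devices. No user clicks often enough to find the favorite topic alone, so the devices exchange messages. The favorite topic is itself sensitive, and anyone can install the application and listen.

Féraud, Alami and Laroche (2019) formalized this as the *decentralized exploration problem*. They measure privacy by the probability that an adversary infers a good arm from the messages of one player. Their algorithm, Decentralized Elimination, removes arms by a public vote. An adversary who reads all the votes therefore learns the surviving arm, and with it the preference of every user. Their only fully private algorithm is the baseline that sends no message.

This seems hard to avoid, since the messages must tell the players which arm is best and the adversary reads the same messages. We show that it can be avoided, and we determine the price.

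### 1.2 Principle

Take three arms with means $1/2+\Delta$, $1/2$ and $1/4$, in an unknown order around a circle. Each player can find the worst arm with a number of pulls that does not depend on $\Delta$. The players can then pool their observations of "the arm after the worst" and "the arm before the worst". A listener may learn that the best arm follows the worst one, which is equally compatible with all three labels. An easy feature of the environment has served as a key for a hard one.

In general no arm stands out, and the players do not know which features are easy. Our solution has three steps.

1. Each player secretly rotates the circle of arms. This alone guarantees privacy.
2. The players publish fragments of what they see. The fragments are assembled into a map of the circle, whose rotation remains unknown.
3. Each player locates herself on the map using her own rewards. The players then share pseudonyms for the arms, and can run any collaborative algorithm.

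### 1.3 Related works

Best arm identification with fixed confidence was analyzed by Even-Dar et al. (2002), Mannor and Tsitsiklis (2004) and Kaufmann et al. (2016). Collaborative versions without privacy were studied by Hillel et al. (2013) and Tao et al. (2019).

Differentially private bandit algorithms (Gajane et al., 2018; Rio et al., 2023) protect individual rewards and do not aim to hide the best arm. Cryptographic protocols (Ciucanu et al., 2019) rely on keys and on computational assumptions, and a key given to every player is also given to an impostor.

In learner-private and covert learning, a single learner hides her goal or her activity from an observer of her actions (Tsitsiklis et al., 2018; Xu et al., 2021; Chang and Bloch, 2023; Cohen and Günlü, 2025). That learner sees all the feedback, whereas our players must pass it through the channel that the adversary reads.

Our problem is closest in spirit to key agreement by public discussion (Maurer, 1993; Ahlswede and Csiszár, 1993) and to secure computation in the sense of Tyagi et al. (2011). There, terminals compute a function of their data while keeping its value independent of the discussion. These results concern long blocks from a known correlated source. Here the secret is one unknown parameter, the observations are chosen adaptively, and the cost is the number of samples. Kurri et al. (2026) study a converse goal, in which a server should learn the answer and nothing else.

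We borrow several ideas. Hiding by a random rotation appears in the five-card trick of den Boer (1989), and independent relabelling by each agent appears in other-play (Hu et al., 2020). The assembly step is modelled on shotgun sequencing (Motahari et al., 2013) and multireference alignment (Bandeira et al., 2014). Our fingerprints use Levin's multiscale sampling (see Goldreich, 2017).

### 1.4 Our contribution

Section 2 strengthens the adversary of Féraud et al. (2019) so that she reads all messages and may impersonate players.

Section 3 contains the main result. Theorem 1 shows that Shotgun Exploration is perfectly private. Theorem 2 and Corollary 1 bound its cost, and Theorem 3 gives the matching lower bound. To our knowledge, this is the first collaborative speed-up for best arm identification with perfect privacy and no shared key.

Section 4 treats weaker and stronger privacy requirements. Section 5 treats user-dependent best arms, a question raised by Féraud et al. (2019), in a model with finitely many types of users. The proofs are in Section 7.

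## 2 The perfectly private decentralized exploration problem

There are $N$ players, and the set of arms is $\mathcal K=\mathbb Z_K$ with $K\ge2$. At each time $t$, a player $x_t$ is drawn independently from an unknown distribution $(p_1,\dots,p_N)$, with $p^\dagger=\min_n p_n>0$. She reads all previous messages, pulls one arm, observes its reward, and may broadcast a finite message. Once during the run, she privately outputs an arm. The sample complexity is the time by which all players have done so.

The players know $N$ and $K$. They have private coins and a public random seed with finitely many values. The *transcript* is the sequence of active players and messages.

**Assumption 1 (stochastic rewards).** Rewards are independent Bernoulli variables. Arm $k$ has mean $\mu_k$ for every player, and the best arm $k^*$ is unique.

Our upper bounds extend to rewards in $[0,1]$, by replacing a reward $y$ with a coin of bias $y$.

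Let $\Delta_k=\mu_{k^*}-\mu_k$ and $\epsilon\in[0,1]$. Arm $k$ is $\epsilon$-optimal if $\Delta_k\le\epsilon$. We set
$$H_\epsilon=\sum_{k\ne k^*}\frac1{\max(\Delta_k,\epsilon)^2},\qquad H=H_0,\qquad \bar\mu=\frac1K\sum_k\mu_k,\qquad \sigma^2=\frac1K\sum_k(\mu_k-\bar\mu)^2 .$$

**Definition 1 (adversary).** The adversary knows the algorithm and the seed, sees the whole transcript, and has unlimited computing power. She may replace any set of players and send arbitrary messages in their name. She receives no rewards, and sees neither the pulls nor the outputs of honest players.

For a permutation $a$ of $\mathcal K$, define the relabelled instance $\mu^a$ by $\mu^a_{a(i)}=\mu_i$.

**Definition 2 ($\eta$-private).** Draw $a$ uniformly and run the algorithm on $\mu^a$. The algorithm is $\eta$-private if, for every $\mu$ and at every time, no adversary who knows $\mu$ guesses $a(k^*)$ with probability above $1-\eta$. It is *perfectly private* if this holds with $1-\eta=1/K$.

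Perfect privacy is equivalent to the independence of $a(k^*)$ from the adversary's view. Privacy is required against impostors, while correctness and costs are measured when all players follow the algorithm.

Throughout, $\delta\in(0,1/2)$ is the failure probability. The notation $\tilde O$ hides factors polylogarithmic in $K$, $N$, $1/\delta$ and the instance parameters, such as $H_\epsilon$ and $1/\sigma$. We use the integers
$$L_l=\Big\lceil\log\frac{88K^2N(l+1)(l+2)}\delta\Big\rceil,\qquad\text{which satisfy}\qquad\sum_{l\ge0}22K^2Ne^{-L_l}\le\frac\delta4.\tag{1}$$

## 3 Shotgun Exploration

### 3.1 Collaboration subroutine

**Definition 3 (Collaboration subroutine).** A Collaboration subroutine $\mathcal B$ with cost $T_{\mathcal B}$ is a multi-player algorithm with the following property. For every fixed sequence of active players, with probability at least $1-\delta/4$, its messages designate an $\epsilon$-optimal arm within $T_{\mathcal B}$ samples.

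No privacy is asked of $\mathcal B$. Any centralized algorithm qualifies if all rewards are broadcast. The following variant of successive elimination sends few messages.

**Batched Elimination.** Start with $S_1=\mathcal K$. In epoch $l\ge1$, let
$$n_l=8\cdot4^lL_l,\qquad b_l=\lceil n_l\min(1,|S_l|/N)\rceil,\qquad q_l=\lceil n_l/b_l\rceil .$$
Each player repeats the following job: draw an arm uniformly from $S_l$, pull it $b_l$ times, and broadcast the arm and the sum of its rewards. The epoch ends when every arm has $q_l$ jobs, and unfinished jobs are dropped.

Each mean is estimated from the first $q_l$ jobs of its arm. Arms more than $2^{-l}/2$ below the largest estimate are removed. If one arm remains or $2^{-l}\le\epsilon$, the first remaining arm is designated.

**Lemma 1.** *Batched Elimination is a Collaboration subroutine with cost $\tilde O(H_\epsilon)$. On the same event of probability at least $1-\delta/4$, it sends $\tilde O(K+N)$ messages.*

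### 3.2 Algorithm description

The public seed is a uniform permutation $\pi$, which places arm $\pi(v)$ at *position* $v\in\mathbb Z_K$. Write $\nu(v)=\mu_{\pi(v)}$. Player $n$ draws a secret $s_n$ uniformly in $\mathbb Z_K$. Her *local position* $v$ is position $v+s_n$. She uses $s_n$ only to convert local positions into arms.

The algorithm proceeds in stages $l=0,1,\dots$. Stage $l$ has scales $j=0,\dots,\min(l,\lceil\log_2K\rceil)$. Scale $j$ has $2^jL_l$ public offsets $z_{j,i}$, drawn independently and uniformly in $\mathbb Z_K$.

The *fingerprint* of position $v$ is the vector $\Phi(v)=(\nu(v+z_{j,i}))_{j,i}$. A player *measures* it by estimating each entry of scale $j$ from $2^{l-j}L_l$ fresh pulls. A fingerprint has fewer than $4KL_l$ entries, and a measurement takes
$$c_l=\big(1+\min(l,\lceil\log_2K\rceil)\big)\,2^lL_l^2$$
pulls. Distances between fingerprints are taken in the norm $\|F\|=\max_{j,i}2^{(l-j)/2}|F_{j,i}|$.

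> **Algorithm 1: Shotgun Exploration.** Each player makes one pull per activation.
>
> **Assembly.** For $l=0,1,\dots$:
>
> 1. The first player active in the stage draws and broadcasts the offsets.
> 2. Each player repeatedly draws a uniform local position $v$, measures the fingerprints $F$ at $v$ and $F'$ at $v+1$, and broadcasts the *report* $(F,F')$. We call $F$ its head and $F'$ its tail. The stage ends after $KL_l$ reports, and unfinished reports are dropped.
> 3. Link two heads if their distance is at most $4$. The *lookup* of a measurement is the connected component of the first head within distance $2$ of it, if there is one.
> 4. If there are exactly $K$ components, give *coordinate* $0$ to the component of the first head. For $y=0,\dots,K-2$, take the first report whose head has coordinate $y$, and give coordinate $y+1$ to the lookup of its tail.
> 5. If step 4 numbered $K$ distinct components, the map is complete. Otherwise, start the next stage.
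>
> **Localization.** Once the map is complete, player $n$ silently measures the fingerprint at her local position $0$. Let $o_n$ be the coordinate of its lookup, or $0$ if there is none.
>
> **Collaboration.** Player $n$ then joins $\mathcal B$, which is run on coordinates. For her, coordinate $y$ is local position $y-o_n$. When $\mathcal B$ has designated $y$, she outputs the arm $\pi(y-o_n+s_n)$.

The algorithm uses no knowledge of the means or of the distribution of players.

### 3.3 Analysis of the algorithm

Privacy holds whether or not the assembly succeeds, and even when the players have different means.

**Theorem 1.** *Use any subroutine $\mathcal B$, and fix $\pi$ and an adversary. Let each honest player $n$ have arbitrary means $\nu^n$. The law of the adversary's view is unchanged if each $\nu^n$ is replaced by any rotation $\nu^n(\cdot+u_n)$. Hence Shotgun Exploration is perfectly private. More generally, for every arm $i$, the label $a(i)$ is independent of the view.*

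In particular, the adversary names an $\epsilon$-optimal arm no more often than a blind guess does.

The cost depends on how far the circle is from its own rotations:
$$\rho^2=\min_{u\ne0}\frac1K\sum_{v}\big(\nu(v+u)-\nu(v)\big)^2 .$$
This is positive because the best arm is unique. Let $h_K=\sum_{r=1}^K1/r$, and let $l^*$ be the first stage with $2^{l^*}\ge72h_K/\rho^2$. Put $L=L_{l^*}$ and $m=c_{l^*}=O(L^4/\rho^2)$.

**Theorem 2.** *Fix $\pi$ and any sequence of active players. With probability at least $1-\delta/4$:*

1. *the map is complete by stage $l^*$, after at most $(l^*+1)(KL+1)$ messages;*
2. *localization takes each player at most $m$ pulls, and gives all players the same bijection from coordinates to arms;*
3. *assembly and localization use at most $(4KL+5N)m$ samples in total.*

Thus any collaborative algorithm can be made perfectly private at an additive cost. The random seed turns $\rho$ into $\sigma$. Let $\beta_K=0$ if $K$ is prime, and $\beta_K=2/(K+2)$ otherwise.

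**Lemma 2.** *For an absolute constant $c>0$, with probability at least $1-\delta/4-\beta_K$ over $\pi$, we have $\rho^2\ge c\,\sigma^2/\log^4(4K/\delta)$.*

**Corollary 1.** *Use Batched Elimination as the subroutine. With probability at least $1-\delta$, every output is $\epsilon$-optimal. With probability at least $1-\delta-\beta_K$, the algorithm sends $\tilde O(K+N)$ messages, and all players output an $\epsilon$-optimal arm within*
$$\tilde O\Big(H_\epsilon+\frac{K+1/p^\dagger}{\sigma^2}\Big)\ \text{samples}.$$

The term $\beta_K$ accounts for nearly periodic placements of the arms. It affects the cost only.

For the lower bound, let $\mathrm{kl}$ be the Bernoulli relative entropy, and put $\kappa(\delta)=\mathrm{kl}(\frac12,\delta)=\frac12\log\frac1{4\delta(1-\delta)}$.

**Theorem 3.** *Consider a perfectly private algorithm in which, on every instance, each player outputs a suboptimal arm with probability at most $\delta$. Let $\mu\in[1/4,3/4]^K$. Suppose that, on every relabelling of $\mu$, each player outputs the best arm by time $T$ with probability at least $1-\delta$. Then*
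$$T\ge\frac{3\kappa(\delta)}{16}\max\Big(H,\ \frac1{p^\dagger\sigma^2}\Big).$$

The bound allows unlimited communication and algorithms tuned to $\mu$ and $(p_n)$.

**Corollary 2.** *Let $N\ge K$, $\epsilon=0$ and $\delta\le1/20$. Among perfectly private algorithms with error probability at most $\delta$, the optimal time for all players to find the best arm, with probability $0.6$ on every relabelling of $\mu\in[1/4,3/4]^K$, is*
$$\tilde\Theta\Big(H+\frac1{p^\dagger\sigma^2}\Big).$$
*For prime $K$, the same holds with probability $1-\delta$.*

**Remark 1.** With uniform players, each makes $\tilde\Theta(H/N+1/\sigma^2)$ pulls, against order $H$ without communication. The small gaps enter only the term that is divided by $N$. For means evenly spaced in $[1/4,3/4]$, $H$ is of order $K^2$ and $\sigma^2$ is of order one. Then $K^2$ players need a polylogarithmic number of pulls each, instead of order $K^2$.

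**Remark 2.** The transcript hides the label of each arm, but it may reveal $\nu$ up to rotation. Side information that fixes the rotation therefore reveals the best arm. This is how an honest player decodes. The guarantee is also different from differential privacy, since rewards are published under pseudonyms.

## 4 Decentralized exploration at other levels of privacy

When one arm is slightly better than $K-1$ identical arms, $1/\sigma^2$ is of order $H$, and perfect privacy rules out any speed-up. A lower privacy level restores it at the following rate.

**Theorem 4.** *Let $1/2\le\eta\le1-1/K$, $0<\epsilon\le1/16$ and $\delta\le0.4$. Consider the least $T$ for which some $\eta$-private algorithm gives all players an $\epsilon$-optimal arm by time $T$, with probability at least $1-\delta$ on every instance. For every $N$,*
$$T=\tilde\Theta\Big(\frac K{\epsilon^2}+\frac1{(1-\eta)\,p^\dagger\epsilon^2}\Big).$$

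In the other direction, one may wish to hide several arms jointly. Consider independent honest runs on the same $\mu^a$, with $a$ uniform and with the same seed. An algorithm *hides the $d$ best arms under repetition* if the ordered labels of these arms are independent of the seed and the transcripts, for every number of runs and every $\mu$ with distinct means. By Theorem 1, Shotgun Exploration has this property for $d=1$.

A permutation group is $d$-transitive if it can map any $d$ distinct points, in order, to any other $d$ distinct points.

**Theorem 5.** *Suppose that an algorithm hides the $d\ge1$ best arms under repetition.*

1. *For each value of the seed, there is a $d$-transitive group $G$ on $\mathcal K$ such that the law of the transcript is unchanged when each player's means are relabelled by her own element of $G$.*
2. *Under the hypothesis on $\mu$ and $T$ in Theorem 3, we have $T\ge3\kappa(\delta)/(16p^\dagger\sigma^2)$.*
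3. *Let $d\ge4$ and $K\ge25$, and let $\mu$ be any instance. If each player finds the best arm by time $T$ with probability at least $1/2$ on every relabelling of $\mu$, then $T\ge K/(20p^\dagger)$.*

So private relabelling by a group is necessary under repeated use, and the variance bound then holds even against passive listeners. In the example of Remark 1, hiding one arm costs polylogarithmically many pulls per player, while hiding four costs $\Omega(K)$.

## 5 Decentralized exploration with user-dependent best arms

**Assumption 2 (latent types).** There are $C$ types, where $C$ is known, and each type has at least $K$ players. Type $c$ has means $\mu^{(c)}$, complexity $H^{(c)}_\epsilon$ and total activation probability $P_c$. Players do not know their types.

Let $\nu_c(v)=\mu^{(c)}_{\pi(v)}$, and define
$$\rho_C^2=\min_{(c,0)\ne(c',u)}\frac1K\sum_v\big(\nu_c(v)-\nu_{c'}(v+u)\big)^2 .$$

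We change Algorithm 1 in four ways.

- In the definition of $L_l$, replace $K$ by $CK$.
- In stage $l$, each player sends $L_l$ reports and then waits. The stage ends when all have done so.
- The test asks for $CK$ components, which the lookups of the tails arrange into $C$ cycles of length $K$.
- Each player joins a copy of Batched Elimination attached to the cycle on which she locates herself.

**Theorem 6.** *The modified algorithm has the invariance of Theorem 1. For every $\pi$ with $\rho_C>0$, with probability at least $1-\delta$, all players output an arm that is $\epsilon$-optimal for their own type within*
$$\tilde O\Big(\max_c\frac{H^{(c)}_\epsilon}{P_c}+\frac1{p^\dagger\rho_C^2}\Big)\ \text{samples}.$$

The adversary learns which players have the same type. Under a uniform relabelling of the arms, the favorite arm of each player remains uniform given her view.

## 6 Conclusion and future works

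Players can explore together over a public channel without disclosing which arm is best. When there are at least as many players as arms, perfect privacy costs each player about $1/\sigma^2$ pulls, and all other work can be shared.

Several questions remain. When $p^\dagger\gg1/K$, the assembly cost $K/\sigma^2$ is not matched by our lower bound. For partial privacy, we obtained the minimax complexity but not the instance-dependent one. Impostors cannot learn the answer, but they can disrupt the search. Finally, our constants and logarithmic factors are large, and we have not evaluated the algorithm experimentally.

## 7 Proofs

We use two standard facts. The first is a Chernoff bound:
$$\mathbb P\big(\mathrm{Bin}(T,p)<M\big)\le e^{-\Lambda}\qquad\text{whenever }Tp\ge2M+8\Lambda.\tag{2}$$
The second is that, for $y\in[1/4,3/4]$,
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2.\tag{3}$$

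### Proof of Lemma 1

All jobs of an epoch have the same length, so their order of completion does not depend on their arms or rewards. The definitions give
$$q_l\le N,\qquad q_l|S_l|\le N+K,\qquad q_lb_l\le2n_l,\qquad N(b_l-1)\le n_l|S_l| .$$

A group of $|S_l|L_l$ consecutive jobs misses some arm with probability at most $Ke^{-L_l}$. So the epoch has at most $q_l|S_l|L_l$ completed jobs, except with probability $NKe^{-L_l}$. By Hoeffding's inequality, all estimates are within $2^{-l}/4$ of their means, except with probability $2Ke^{-L_l}$. By (1), both properties hold in all epochs with probability at least $1-\delta/4$.

On this event, $k^*$ is never removed, and the survivors of epoch $l$ have gaps at most $2^{-l}$. The designated arm is therefore $\epsilon$-optimal. Epoch $l$ sends at most $(N+K)L_l$ messages. Counting unfinished jobs, it uses at most
$$q_l|S_l|L_lb_l+N(b_l-1)\le24\,|S_l|\,4^lL_l^2\ \text{samples}.$$

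If epoch $l$ takes place, then $|S_l|\le2|S_l\setminus\{k^*\}|$, and every $k\in S_l$ satisfies $\max(\Delta_k,\epsilon)\le2^{1-l}$. Hence there are at most $1+\frac12\log_2H_\epsilon$ epochs, and $\sum_l|S_l|4^l\le\frac{32}3H_\epsilon$. ∎

### Proof of Theorem 1

The messages of an honest player depend only on the transcript, her coins, and the rewards she obtains at local positions. These rewards have means $\nu^n(\cdot+s_n)$. Given the secrets, the law of the view thus depends only on the family $(\nu^n(\cdot+s_n))_n$. The families $(s_n)$ and $(s_n+u_n)$ have the same law, which proves the invariance.

Now run the algorithm on $\mu^a$ with $a$ uniform. Let $g_u$ be the permutation $\pi(v)\mapsto\pi(v+u)$. Replacing $a$ by $g_ua$ rotates $\nu$, so $a$ and $g_ua$ have the same prior probability and induce the same law of the view. The posterior law of $a(i)$ is therefore invariant under every $g_u$. These permutations act transitively, so this law is uniform. ∎

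### Proof of Theorem 2

The proof has four parts. Call a measurement $F$ at position $v$ *accurate* if $\|F-\Phi(v)\|\le1$.

**Part 1: accuracy and coverage.** Condition on the history at the start of stage $l$. Every report takes $2c_l$ pulls, so the sequence of active players determines which reports are completed. Their positions are independent and uniform. Some position is the head of no report with probability at most $Ke^{-L_l}$.

By Hoeffding's inequality, an entry of scale $j$ has error above $2^{(j-l)/2}$ with probability at most $2e^{-2L_l}$. Including localization, the stage uses at most $2KL_l+N$ measurements. Since $L_l^2e^{-L_l}\le1$, one of them is inaccurate with probability at most
$$(2KL_l+N)\cdot4KL_l\cdot2e^{-2L_l}\le20K^2Ne^{-L_l}.$$

**Part 2: separation at stage $l^*$.** Fix positions $v\ne v'$. Sort the numbers $|\nu(v+z)-\nu(v'+z)|$, for $z\in\mathbb Z_K$, as $D_1\ge\dots\ge D_K$. Since $\sum_rD_r^2\ge K\rho^2$, some $r$ satisfies $rD_r^2\ge K\rho^2/h_K$. Let $j=\lceil\log_2(K/r)\rceil$, so that $K/r\le2^j<2K/r$. Then
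$$D_r^2>\frac{2^j\rho^2}{2h_K}\ge36\cdot2^{j-l^*}.$$
As $D_r\le1$, we have $j<l^*$. Also $j\le\lceil\log_2K\rceil$, so scale $j$ is in use.

The offsets of this scale miss all the $r$ largest differences with probability at most $(1-r/K)^{2^jL}\le e^{-L}$. Otherwise, $\|\Phi(v)-\Phi(v')\|>6$. This holds for all pairs except with probability $K^2e^{-L}$.

By (1), the failures in Parts 1 and 2 have total probability at most $\delta/4$. Assume that none occurs.

**Part 3: correctness of the map.** Two heads at the same position are within distance $2$, so they lie in one component. If a stage has exactly $K$ components, then all positions are covered and each component consists of the heads at one position.

In that case, let $F$ be an accurate measurement at $v$. It is within distance $2$ of a head at $v$. Any other head within distance $2$ of $F$ is within distance $4$ of that head, and so lies in its component. The lookup of $F$ is thus the component of $v$.

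It follows that step 4 gives coordinate $y$ to position $v_0+y$, where $v_0$ is the position of the first head. Localization gives $o_n=s_n-v_0$. For every player, coordinate $y$ is then the arm $\pi(y-o_n+s_n)=\pi(v_0+y)$.

If stage $l^*$ is reached, all positions are covered, and heads at different positions are at distance more than $6-2=4$. There are exactly $K$ components, so the map is completed.

**Part 4: costs.** Stage $l$ sends $KL_l+1$ messages. Each of its samples belongs to one of $KL_l$ completed reports or to one of at most $N$ unfinished reports. Since $c_{l+1}\ge2c_l$, assembly uses at most
$$\sum_{l\le l^*}2c_l(KL_l+N)\le4(KL+N)m$$
samples. Localization adds at most $Nm$. ∎

### Proof of Lemma 2

Let $M$ be a median of the means. We have $\sum_k(\mu_k-M)^2\ge K\sigma^2$. Replacing $\mu$ by $1-\mu$ changes neither $\rho$ nor $\sigma$, so we may assume that $\sum_k(\mu_k-M)_+^2\ge K\sigma^2/2$.

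Sort the numbers $(\mu_k-M)_+$ as $e_1\ge\dots\ge e_K$. They vanish at indices above $K/2$. Choose $r$ to maximize $re_r^2$. Then
$$r\le K/2,\qquad re_r^2\ge\frac{K\sigma^2}{2h_K},\qquad e_i\le e_r/2\ \text{ for }i\ge4r.$$
Put $\Lambda=\log(4K/\delta)$.

**Case 1: $r\ge512\Lambda$.** Call the $r$ best arms *high*, and the arms of mean at most $M$ *low*. Fix $u\ne0$, and expose $\pi$ in $J=\lfloor r/8\rfloor$ steps. In each step, take a high arm that is not yet placed, reveal its position $v$, and then reveal the arm at $v+u$. The step succeeds if $v+u$ was not yet revealed and holds a low arm.

At most $2J\le r/4\le K/8$ positions are ever revealed, so an unplaced high arm always exists. Given the past, $v+u$ is new with probability at least $6/7$. If it is new, it holds a low arm with probability at least $3/8$. The number of successes therefore dominates $\mathrm{Bin}(J,1/4)$. It is at least $J/8\ge r/128$, except with probability $e^{-J/32}\le e^{-\Lambda}$.

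Each success gives a different $v$ with $\nu(v)-\nu(v+u)\ge e_r$. A union bound over $u$ shows that, with probability at least $1-\delta/4$,
$$\rho^2\ge\frac{re_r^2}{128K}\ge\frac{\sigma^2}{256h_K}.$$

**Case 2: $r<512\Lambda$.** Let $r'=\min(4r,\lfloor K/2\rfloor+1)$, so that $e_{r'}\le e_r/2$. Some $s$ with $r\le s<r'$ satisfies $e_s-e_{s+1}\ge e_r/(6r)$. Let $S$ be the set of positions of the $s$ best arms. It is a uniform subset of size $s\le K/2$, and each mean in $S$ exceeds each mean outside $S$ by at least $e_r/(6r)$.

Suppose that $S+u\ne S$ for all $u\ne0$. Then each nonzero rotation moves some position of $S$ outside $S$, and
$$\rho^2\ge\frac{e_r^2}{36r^2K}\ge\frac{\sigma^2}{72h_K(512\Lambda)^3}.$$

For prime $K$, this supposition always holds. In general, let $\zeta$ be a primitive $K$-th root of unity. If $S+u=S$ with $u\ne0$, then $\sum_{v\in S}\zeta^v$ is unchanged by multiplication by $\zeta^u\ne1$, so it is zero. Draw the elements of $S$ in order. Given the first $s-1$, at most one choice of the last makes this sum zero. The probability is thus at most $1/(K-s+1)\le2/(K+2)$.

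Since $h_K\le\Lambda$, both cases give the claim. ∎

### Proof of Corollary 1

Condition on $\pi$, the sequence of active players, and all the randomness used in assembly and localization. On the event of Theorem 2, $\mathcal B$ runs with fresh rewards on a fixed relabelling of $\mu$ and a fixed sequence of players. Lemma 1 applies and gives correctness for every $\pi$.

Until $\mathcal B$ ends, each sample is spent on assembly, localization or $\mathcal B$. So $\mathcal B$ ends by time $T_0=(4KL+5N)m+T_{\mathcal B}$. After $T_0$, each player needs at most $m+1$ activations. By (2), all players obtain them within $O((m+\log(4N/\delta))/p^\dagger)$ further samples, except with probability $\delta/4$. Lemma 2 and the inequality $N\le1/p^\dagger$ give the time bound. The message bound is the sum of those in Theorem 2 and Lemma 1. ∎

### Proof of Theorem 3

The proof has three parts.

**Part 1: hiding the best arm hides every arm.** Fix an adversary, a time $T$, and an event $W$ determined by her view up to $T$. For $\lambda\in[0,1]^K$, let
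$$f_{i,k}(\lambda)=\mathbb P\big(W,\ a(i)=k\big)$$
when the algorithm runs on $\lambda^a$ with $a$ uniform.

Given $a$, the seed, the active players and all coins, the probability of each string of rewards is a product of at most $T$ factors $\lambda_j$ or $1-\lambda_j$. Summing and averaging shows that $f_{i,k}$ is a polynomial.

Where $\lambda_i$ is the unique largest coordinate, perfect privacy gives $f_{i,k}=f_{i,k'}$ for all $k,k'$. This region has nonempty interior, so the polynomials are identical. Hence, for every instance and every $i$, the label $a(i)$ is uniform and independent of the view.

**Part 2: the impostor.** Fix a player $n$ and a number $b\in(0,1)$. Let $P$ be the joint law of $a$ and the whole history up to $T$ in an honest run on $\mu^a$. Let $Q$ be the same law when the adversary replaces player $n$ and runs her code on independent Bernoulli$(b)$ rewards. Suppose that this adversary never guesses $a(i)$ with probability above $\theta_i$, and that $\theta_{k^*}\le1/2$.

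Let $k_t$ be the arm that she would pull if she were active at time $t$. It is a function of her earlier view and her coins, and $(k_t,a)$ is independent of $x_t$. The laws $P$ and $Q$ differ only in her rewards. By the chain rule and (3),
$$\mathrm{KL}(Q\|P)=\sum_{t\le T}p_n\sum_iQ\big(k_t=a(i)\big)\,\mathrm{kl}(b,\mu_i)\le\frac{16}3\,p_nT\sum_i\theta_i(\mu_i-b)^2 .$$

The event that player $n$ outputs $a(k^*)$ by time $T$ has probability at most $1/2$ under $Q$ and at least $1-\delta$ under $P$. By data processing, $\mathrm{KL}(Q\|P)\ge\kappa(\delta)$. Therefore
$$p_nT\sum_i\theta_i(\mu_i-b)^2\ge\frac{3\kappa(\delta)}{16}.\tag{4}$$
By Part 1, we may take $\theta_i=1/K$. Choosing $b=\bar\mu$ and $p_n=p^\dagger$ gives the second term of the bound.

**Part 3: the centralized term.** This is the usual change of measure (Kaufmann et al., 2016). Let $T_k$ be the total number of pulls of arm $k\ne k^*$ up to time $T$. Raise its mean to $\mu_{k^*}+\xi$ for a small $\xi>0$. The event that player $n$ outputs $k^*$ by time $T$ has probability at least $1-\delta$ before the change and at most $\delta$ after it. Hence
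$$\mathbb E_\mu[T_k]\,\mathrm{kl}(\mu_k,\mu_{k^*}+\xi)\ge\mathrm{kl}(1-\delta,\delta)\ge\kappa(\delta).$$
Let $\xi\to0$, apply (3), and sum over $k$. This gives $T\ge3\kappa(\delta)H/16$. ∎

### Proof of Corollary 2

If $N\ge K$, then $K\le1/p^\dagger$. Also $\delta+\beta_K\le1/20+1/3<0.4$. Theorem 1 and Corollary 1 give the upper bound. Theorem 3, with $0.4$ in place of $\delta$, gives the lower bound. ∎

### Proof of Theorem 4

**Part 1: lower bound.** Let one arm have mean $1/2+2\epsilon$ and the others $1/2$. Only the best arm is $\epsilon$-optimal. Apply (4) with $b=1/2$, $\theta_{k^*}=1-\eta$ and all other $\theta_i=1$. This gives
$$T\ge\frac{3\kappa(\delta)}{64(1-\eta)p^\dagger\epsilon^2}.$$
Repeating Part 3 of the proof of Theorem 3, with arm $k$ raised to $1/2+4\epsilon$, gives $T\ge3\kappa(\delta)(K-1)/(256\epsilon^2)$.

**Part 2: upper bound.** Let $w=\lceil1/(1-\eta)\rceil\le K$ and $\tau=\lceil8L_0/\epsilon^2\rceil$. Split the arms into public blocks with sizes in $[w,2w)$.

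A job draws a uniform block, pulls each of its arms $\tau$ times, and broadcasts the block and the value of the largest empirical mean. Jobs are padded to $2w\tau$ pulls. When every block has a report, the block with the largest first report is selected. Each player then silently pulls each of its arms $\tau$ times, and outputs her empirical best.

Whatever the adversary sends, the law of her view is unchanged by permuting the means within a block. The posterior law of $a(k^*)$ is thus constant on each block, and she guesses it with probability at most $1/w\le1-\eta$.

At most $K(N+1)$ estimates matter. Except with probability $(2N+3)Ke^{-L_0}\le\delta/4$, all are within $\epsilon/4$ of their means, and $(K/w)L_0$ jobs cover all blocks. The selected block then contains an arm with gap at most $\epsilon/2$, so every output is $\epsilon$-optimal.

Selection takes at most $2w\tau((K/w)L_0+N)$ samples. By (2), the silent step takes $O((w\tau+\log(4N/\delta))/p^\dagger)$ samples, except with probability $\delta/4$. Since $N\le1/p^\dagger$, the sum has the stated order. ∎

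### Proof of Theorem 5

**Part 1: the group.** Fix the seed. For a finite transcript $h$, its probability $P_h(\lambda)$ on the instance $\lambda$ is a polynomial, as in the proof of Theorem 3. Let
$$G=\{g:\ P_h(\lambda^g)=P_h(\lambda)\text{ for all }h\text{ and }\lambda\}.$$
This is a group. The polynomials $P_h(\lambda^a)$ and $P_h(\lambda^{a'})$ coincide for all $h$ exactly when $Ga=Ga'$.

There are countably many finite transcripts, and the zero set of a nonzero polynomial has measure zero. So we can choose an instance $\lambda$ with distinct means at which none of the nonzero polynomials $P_h(\lambda^a)-P_h(\lambda^{a'})$ vanishes. On $\lambda^a$, the law of the transcript determines the coset $Ga$. By the law of large numbers, infinitely many runs determine this coset almost surely.

The labels of the $d$ best arms are independent of any finite number of runs, and hence of $Ga$. Given the event $Ga=G$, they are thus uniform over all $d$-tuples of distinct labels. On this event $a\in G$, so $G$ is $d$-transitive.

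**Part 2: each player is invariant.** Since private coins and rewards are independent,
$$P_h(\lambda)=\prod_tp_{x_t}\prod_nf_{n,h}(\lambda),$$
where the polynomial $f_{n,h}$ is the probability that player $n$ sends her messages in $h$ when shown the rest of $h$.

Suppose that $h'$ extends $h$ by one step of player $n$, and that $P_{h'}$ is not the zero polynomial. Then $f_{n,h'}=f_{n,h}P_{h'}/(p_nP_h)$ as rational functions, and the other factors are unchanged. By induction, every $f_{n,h}$ is $G$-invariant whenever $P_h\not\equiv0$. These transcripts carry all the probability, which proves the first claim.

**Part 3: a player alone.** Take the least frequent player, and run the algorithm on $\mu^a$ with $a$ uniform. Condition on the seed and on the coset $Ga=Ga_0$. By Part 2, the factors of the other players are the same on $\mu^a$ as on $\mu^{a_0}$. The joint law of $a$ and her view is therefore unchanged if she simulates the others on $\mu^{a_0}$. She then works alone on $\mu^a$, with $a$ uniform in the coset.

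Replace her rewards by Bernoulli$(\bar\mu)$ variables. Her view becomes independent of $a$ within the coset, and each $a(i)$ is uniform by transitivity. The computation leading to (4), averaged over seeds and cosets, applies with $\theta_i=1/K$. This proves the second claim.

For the third claim, we use a consequence of the classification of finite simple groups (Cameron, 1981). A finite $4$-transitive group is symmetric, alternating, or one of the Mathieu groups of degree $11$, $12$, $23$ or $24$. For $K\ge25$, $G$ thus contains the alternating group and is $(K-2)$-transitive.

Let $q=\lfloor K/4\rfloor$. Even if each pull reveals which arm bears the label pulled, each of the first $q$ distinct labels that she tries holds a uniform unseen arm. The best arm is thus among the first $q$ distinct labels that she pulls or outputs with probability at most $1/4$. By Markov's inequality, she makes at least $q$ pulls with probability at most $p^\dagger T/q$. Hence $1/2\le1/4+p^\dagger T/q$, and $T\ge q/(4p^\dagger)\ge K/(20p^\dagger)$. ∎

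### Proof of Theorem 6

Players still act only through local positions, so the proof of Theorem 1 is unchanged.

Repeat the proof of Theorem 2 with the $CK$ pairs (type, position) in place of the $K$ positions.

- Stage $l$ uses at most $3NL_l$ measurements. All are accurate except with probability $24NKe^{-L_l}$.
- Each type sends at least $KL_l$ reports. All pairs are covered except with probability $CKe^{-L_l}$.
- At the first stage with $2^l\ge72h_K/\rho_C^2$, the fingerprints of distinct pairs are at distance more than $6$, except with probability $(CK)^2e^{-L_l}$.

By (1), with $CK$ in place of $K$, these failures have total probability at most $\delta/4$. As in Part 3 of that proof, the presence of $CK$ components forces one component per pair and correct lookups. The map has one cycle per type, and each player finds her own cycle and her origin on it. By the proof of Lemma 1 and (1), all $C$ copies of Batched Elimination succeed except with probability $\delta/4$.

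By (2), stage $l$ and a possible localization last $O(L_lc_l/p^\dagger)$ samples, except with probability $2Ne^{-L_l}$. These failures sum to at most $\delta/4$, and these durations sum to $\tilde O(1/(p^\dagger\rho_C^2))$.

Copy $c$ then needs $\tilde O(H^{(c)}_\epsilon)$ activations of players of type $c$, after which each player needs one activation to read the result. By (2), this takes $\tilde O(\max_cH^{(c)}_\epsilon/P_c+1/p^\dagger)$ further samples, except with probability $\delta/4$. ∎
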